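# On the Exponential Advantage of Convolutional over Fully Connected Networks Trained by SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional neural networks (CNNs) outperform fully connected networks (FCNs) on images, although an FCN can express any CNN. Known proofs of this advantage give a polynomial gap, or perturb the gradients, or rely on a cryptographic assumption. We prove an unconditional exponential gap for unmodified online stochastic gradient descent (SGD). The task is to decide whether the strongest occurrence of a key pattern in an image with $D$ pixels is positive or negative. A max-pooling CNN with two filters learns the pattern in polynomially many steps. An FCN whose Gaussian first layer is somewhat narrower than the input stays at chance level for $e^{\Omega(D)}$ steps. This holds in exact arithmetic for every depth, activation, loss and step size, and for upper layers of any size. It follows from a general lower bound for rotation-equivariant learners that store fewer vectors than the dimension. We also obtain separations from kernel methods, for independent Gaussian pixels and, under a lattice assumption, from FCNs of any polynomial size.

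## 1 Introduction

Why do CNNs work so well on images? Expressive power cannot be the whole answer, because a CNN is an FCN with constrained weights. Part of the answer must lie in what SGD finds.

Yu, Zhang and Zhu [1] proposed a mechanism. In their model a key pattern in one patch determines the label, and SGD aligns the filters of a two-layer max-pooling CNN with that pattern. This shows that a CNN succeeds, but not that an FCN fails. Indeed, their clean distribution is linearly separable.

Proving that SGD fails for a long time is difficult. One exact gradient can reveal a whole example, and SGD on a suitably designed network can simulate any efficient learning algorithm [2, 3]. Superpolynomial separations between the two architectures have therefore been proved for perturbed gradients or under hardness assumptions.

In this work we separate the architectures for SGD itself. We give a translation-invariant key-pattern distribution with $D$ pixels and any fixed patch size $d\ge2$, on which:

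- the network and algorithm of [1], with two filters, reach error $\epsilon$ in $\mathrm{poly}(D/\epsilon)$ steps (Theorem 1);
- every FCN with a Gaussian first layer of width at most $(1-1/d-\delta)D$ has error $1/2-o(1)$ after $e^{cD}$ steps of online SGD (Theorem 2), although six first-layer units suffice to express an almost perfect classifier.

Our main tool, Theorem 3, applies to all binary Gaussian multi-index models without low-degree correlations. Its proof first runs the learner on random labels. However irregular the dynamics are, the expected future alignment of the first layer with a hidden subspace is a low-degree polynomial in a basis of that subspace. We show that the true labels barely correlate with such a polynomial until alignment has occurred. The polynomial is then almost a supermartingale, and alignment takes exponentially long.

### 1.1 Related Works

**Key-pattern models.** Brutzkus and Globerson [4] proved a width-independent generalization bound for max-pooling networks on orthogonal patterns. Karp et al. [5] separated a trained CNN from its finite-width tangent kernel on a noisy pattern task. Our proof of Theorem 1 uses the decomposition of [1] into a component along the pattern and an orthogonal remainder.

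**Separations between CNNs and FCNs.** Ng [6] derived sample lower bounds from rotation equivariance. Li, Zhang and Arora [7] used it to obtain a gap of $\Omega(D^2)$ against $O(1)$, and further polynomial gaps appear in [8, 9]. Malach and Shalev-Shwartz [10] proved a quasi-polynomial gap, based on the smallness of the population gradient. Abbe and Boix-Adserà [11] proved exponential lower bounds for FCNs under noisy gradient descent, and hardness for SGD under a cryptographic assumption. We know of no earlier unconditional superpolynomial separation of the two architectures under exact SGD.

**Lower bounds for SGD.** Statistical query arguments [12, 13] bound pairwise correlations between targets. We use such a bound, together with the rotational sign symmetry of Diakonikolas et al. [14]. On their own, these tools do not constrain exact SGD. Ben Arous et al. [15] analyzed online SGD for one spherical parameter with small steps. The closest work is that of Barzilai and Shamir [16], who also bound plain SGD by tracking the alignment of the first layer. To our knowledge, their bounds require a non-degeneracy condition on the gradients. Ours requires none. Memory–sample lower bounds [17, 18] restrict the number of bits in the entire state. We restrict only the number of stored input-space vectors, and allow infinite precision and unlimited other memory.

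## 2 Problem Setup

### 2.1 Data Distribution and Network Architecture

**Binary classification task.** An image is $x=(x_1,\dots,x_k)\in\mathbb R^D$, with patches $x_u\in\mathbb R^d$ and $D=kd$. Put $\theta_u=2\pi u/k$.

**Definition 1 (The Wave Distribution $\mathcal D$).** Let $k\ge9$ be an odd multiple of $3$, $d\ge2$, $\sigma\in(0,1]$ and $\rho\in[0,1)$. The key pattern is a unit vector $p\in\mathbb R^d$. Draw independently

1. $\zeta\sim N(0,I_2)$ and $\xi_1,\dots,\xi_k\sim N(0,I_d-pp^\top)$;
2. $\chi\in\{0,1,-1\}$ with probabilities $1-\rho,\ \rho/2,\ \rho/2$;
3. a uniformly random set $S$ of the form $\{u,u+k/3,u+2k/3\}$ modulo $k$.

Set
$$\mu_u=\chi\mathbf 1_{\{u\in S\}}+\sigma\sqrt{2/k}\,(\zeta_1\cos\theta_u+\zeta_2\sin\theta_u),\qquad x_u=\mu_up+\sigma\xi_u,$$
$$y=\operatorname{sgn}\big(\max_u\mu_u+\min_u\mu_u\big).$$

Thus $y$ says whether the best match in the image is to $p$ or to $-p$. We call the second term of $\mu_u$ the *wave*. An image is *marked* if $\chi\ne0$, and *faint* otherwise. The distribution is invariant under cyclic shifts of the patches.

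**CNN architecture.** We use the network of [1]:
$$F(x)=\sum_{i=1}^ha_if(x;w_i),\qquad f(x;w)=\max\{0,\langle w,x_1\rangle,\dots,\langle w,x_k\rangle\}.$$

**FCN architecture.** An FCN of first-layer width $m$ is any model $F(x)=\Gamma(Wx;\vartheta)$ with $W\in\mathbb R^{m\times D}$. The function $\Gamma$ contains the biases, the activations and all later layers.

**Proposition 1.** Under $\mathcal D$:

1. $y=\operatorname{sgn}(f(x;p)-f(x;-p))$.
2. On faint images, $y=\operatorname{sgn}\cos k\varphi$, where $\varphi$ is the polar angle of $\zeta$. Outside an event of probability $e^{-k/(4\sigma^2)}$, marked images have $y=\chi$.
3. Some ReLU FCN with six first-layer units and $O(k)$ units in total has error at most $e^{-k/(4\sigma^2)}$.

### 2.2 Learning Process

Training is online, so every step uses fresh data. As in [1], the CNN starts from filters drawn uniformly from the unit sphere, keeps $a_i=\pm1$ fixed, and runs SGD on the loss $-yF(x)$:
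$$w_i^{(t+1)}=w_i^{(t)}+\eta\,a_i\,y\,x_{\hat u},\qquad \hat u=\arg\max_{0\le u\le k}\langle w_i^{(t)},x_u\rangle,\quad x_0:=0.\tag{1}$$
For FCNs we allow a much larger class of algorithms.

**Definition 2 ($M$-Vector Learner).** Such a learner on $\mathbb R^N$ has a state $(W,\omega)$, where $W\in\mathbb R^{M\times N}$ and $\omega$ lies in an arbitrary standard Borel space. On example $(z,y)$ at time $t$, it draws its next state from a Markov kernel $\mathsf K_t(W,\omega,z,y)$. It predicts with a measurable function $\hat y(W,\omega,z)\in\{\pm1\}$. For every orthogonal $R$ we require:

1. $(W_0R^\top,\omega_0)$ has the same law as $(W_0,\omega_0)$;
2. if $(W',\omega')\sim\mathsf K_t(W,\omega,z,y)$, then $(W'R^\top,\omega')\sim\mathsf K_t(WR^\top,\omega,Rz,y)$;
3. $\hat y(WR^\top,\omega,Rz)=\hat y(W,\omega,z)$.

Let an FCN have i.i.d. centered Gaussian entries in $W_0$, independent of $\vartheta_0$. An SGD step adds $bx^\top$ to $W$, where both $b$ and the new $\vartheta$ depend only on $(Wx,\vartheta,y)$ and the step size. So SGD is an $m$-vector learner with $\omega=\vartheta$, for any loss and any step sizes.

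Weight decay, norm clipping and isotropic noise preserve this property. Momentum and mini-batches of any size need one accumulator, which gives $M=2m$. Batch normalization needs one more vector per example in the batch. The later layers may use any optimizer. Coordinatewise optimizers such as Adam on the *first* layer are not covered.

## 3 Main Results

We treat CNNs, FCNs and fixed features in turn. All proofs are in the Appendix.

### 3.1 Learning with a CNN

**Theorem 1 (The Filters Learn the Key Pattern).** Suppose that $\sigma\le\rho k^{-5}$ and that half of the $a_i$ have each sign. There are $c_0\ge\rho/(2k)$ and $P\le(kdh(1+1/\eta)/\sigma)^{O(1)}$ such that, after any number $T\ge1$ of steps (1) on $\mathcal D$:

1. $\mathbb E\min\{1,\|w_i^{(T)}/(c_0\eta T)-a_ip\|\}\le PT^{-1/3}$ for every $i$;
2. the expected test error is at most $PT^{-1/6}$.

The marked images teach the filters the pattern. The same filters then classify the faint images, although marked images may be rare. Two filters suffice, and the dependence on both $k$ and $d$ is polynomial.

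### 3.2 Learning with an FCN

**Theorem 2 (Exponential Lower Bound).** For every $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $N=k(d-1)+2$ and $M+4\le(1-\delta)N$. After $T\ge1$ examples from $\mathcal D$, every $M$-vector learner on $\mathbb R^D$ has expected test error at least
$$\frac{1-\rho}2-CT^2\exp\Big(-\frac{ck}{\log d}\Big).$$

Fixing $d$ and taking $\rho=1/k$ and $\sigma=k^{-6}$ gives the separation stated in the Introduction. With $3\times3$ patches, a CNN with 18 trained weights succeeds in polynomial time, while FCNs of first-layer width up to $0.88D$ need exponentially many examples.

Theorem 2 is a consequence of the following result. A *frame* is a matrix with orthonormal columns. A function $g:\mathbb R^r\to[-1,1]$ has *order $s$* if it is orthogonal, under the standard Gaussian measure, to every polynomial of degree less than $s$.

**Theorem 3 (Lower Bound for Vector Learners).** For every $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $V\in\mathbb R^{N\times r}$ be a frame, and let $g$ have order $s$, where $1\le s\le N$. Suppose that $z\sim N(0,I_N)$, $y\in\{\pm1\}$ and $\mathbb E[y\mid z]=g(V^\top z)$. If $M+2r\le(1-\delta)N$, then after $T\ge1$ examples every $M$-vector learner has expected test error at least
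$$\frac12-CrT^2\exp\Big(-\frac{cs}{\log(eNr/s)}\Big).$$

For bounded $r$, the restriction on $M$ is asymptotically sharp. With $M=N$, a learner can keep a random orthogonal matrix in $W$, store the rotated examples in $\omega$, and minimize the empirical error. For the label $\operatorname{sgn}\cos k\varphi$, the relevant class consists of signs of degree-$k$ polynomials in $2N$ parameters. Its VC dimension is $O(N\log k)$, so polynomially many examples suffice.

### 3.3 Learning with Fixed Features

For large patches it is also essential that the filters are trained. The next statement applies in particular to convolutional tangent kernels.

**Proposition 2.** Let $d\ge k$, let $p$ be uniform on the sphere, and let $x$ be a faint image. Let $\Phi$ be a feature map into a separable Hilbert space that does not depend on $p$, with $\mathbb E_{p,x}\|\Phi(x)\|^2\le1$. Then
$$\mathbb E_p\inf_{\|v\|\le B}\mathbb E_x\big(1-y\langle v,\Phi(x)\rangle\big)_+\ \ge\ 1-B\,(k/d)^{(k-1)/4}.$$

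For $d\ge2k$, small hinge loss therefore requires a norm exponential in $k$.

## 4 Extensions: Joint Training, Many Patterns and Wide FCNs

### 4.1 Joint Training with Many Key Patterns

For small patches, a CNN with polynomially many filters needs no marked images. The proof is a standard random-feature argument in the style of [19]. Write $X=\max_u\|x_u\|$.

**Proposition 3 (Joint Training).** Let $F^*=\sum_jc_jf(\cdot\,;p_j)$, with unit vectors $p_j$ and $\sum_j|c_j|\le1$. Consider any distribution with $y=\operatorname{sgn}F^*(x)$, $\mathbb EX^2\le B^2$ and $\Pr(|F^*|<\gamma)\le\epsilon$, where $\gamma,\epsilon\in(0,1)$ and $B\ge1$. Train all $a_i$ and $w_i$ by SGD on the hinge loss, starting from $a_i=0$ and uniform unit filters. For suitable $h,T,1/\eta\le(5B/(\gamma\epsilon))^{O(d)}$, the expected test error, averaged over the first $T$ iterates, is at most $8\epsilon$.

This gives a separation on white noise.

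**Theorem 4 (Independent Gaussian Pixels).** Let $d=9$, let $k$ be even, and let $x\sim N(0,I_D)$. Fix orthonormal $p,p'\in\mathbb R^9$ and put
$$p_j=\cos(\pi j/k)\,p+\sin(\pi j/k)\,p',\qquad F^*(x)=\frac1{2k}\sum_{j=1}^{2k}(-1)^jf(x;p_j),\qquad y=\operatorname{sgn}F^*(x).$$

1. The jointly trained CNN reaches expected error $\epsilon$ with $\mathrm{poly}(D/\epsilon)$ filters and steps.
2. For an absolute $c>0$ and large $D$, every $M$-vector learner with $M\le D/2$ has expected error at least $1/2-e^{-cD/\log D}$ after at most $e^{cD/\log D}$ examples.

### 4.2 FCNs of Any Polynomial Size

A hardness assumption removes the restrictions on width and on reusing data. The reduction follows the pattern of [11, 20]. Call an algorithm *rotation invariant* if the law of its prediction is unchanged when one orthogonal map is applied to all training and test inputs. SGD on an FCN with a Gaussian first layer is rotation invariant, for any width and any number of epochs [7].

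**Theorem 5 (Arbitrary Width).** There are distributions with $d=2$, $k=2n+1$ and $y=\operatorname{sgn}(f(x;p)-f(x;-p))$ such that:

1. the jointly trained CNN reaches any inverse-polynomial error in $\mathrm{poly}(n)$ time;
2. if a polynomial-time rotation-invariant algorithm reaches expected error $1/2-1/\mathrm{poly}(n)$, then worst-case GapSVP can be approximated within polynomial factors in quantum polynomial time.

## 5 Conclusion & Future Work

The key-pattern mechanism of [1] can give a CNN an exponential advantage over FCNs under unmodified online SGD. The lower bound uses only rotation equivariance and the number of vectors stored in the first layer.

Our distributions are designed so that low-degree correlations cancel exactly, and we do not claim that the gap is this large on natural images. Unconditional bounds for first layers wider than the input, or for many epochs, remain open. So do bounds for Adam, and the question in [1] of what the filters of a deep CNN learn.

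## Appendix

### Notations

For matrices, $\|\cdot\|$ is the operator norm. $\Pi_W$ is the orthogonal projection onto the row space of $W$. We write $g_V(z)=g(V^\top z)$, and inner products of functions of $z$ are taken in Gaussian $L^2$. The amplitude of the wave is $A=\sigma\sqrt{2/k}\,\|\zeta\|$. It satisfies $\mathbb EA\le2\sigma/\sqrt k$ and $\Pr(A\ge1)=e^{-k/(4\sigma^2)}$.

### Proofs for Section 2

**Proof of Proposition 1.** (1) The wave sums to zero over $S$, and also over the complement of $S$. Hence $\max\mu_u\ge0\ge\min\mu_u$. So $f(x;p)=\max\mu_u$ and $f(x;-p)=-\min\mu_u$.

(2) Let $\Delta\in[0,\pi/k]$ be the distance from $\varphi$ to $(2\pi/k)\mathbb Z$. On a faint image $\max\mu_u=A\cos\Delta$. Since $k$ is odd, $-\min\mu_u=A\cos(\pi/k-\Delta)$. Thus $y=1$ exactly when $\Delta<\pi/(2k)$, that is, when $\cos k\varphi>0$. If $\chi=1$ and $A<1$, then $\max\mu_u\ge1$ and $\min\mu_u>-1$, so $y=1$. The case $\chi=-1$ is symmetric.

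(3) The numbers $\chi=\frac13\sum_u\mu_u$, $\zeta_1$ and $\zeta_2$ are linear functions of $x$, so six ReLU units carry them. With $O(k)$ further units, compute $\chi$ plus the maximum plus the minimum of the wave. This has sign $y$ whenever $A<1$. ∎

### Proofs for Section 3

**Proof of Theorem 1.** The pairs $(x,y)$ and $(-x,-y)$ have the same law. So a filter with $a_i=-1$ evolves like the negative of one with $a_i=1$, and we treat $a_i=1$. After dividing by $\eta$, the step size is $1$ and $\|w^{(0)}\|=1/\eta$. Below, $P$ denotes quantities of the size allowed in the theorem, and may change from line to line. In particular $\mathbb EX^2\le P$, where $X=\max_u\|x_u\|$.

Write $\alpha=\langle w,p\rangle$ and $\beta=\|w-\alpha p\|$. Given $w$,
$$\langle w,x_u\rangle=\alpha\mu_u+\sigma\beta Z_u,$$
where $Z_1,\dots,Z_k$ are i.i.d. standard normal and independent of $(\mu,y)$. Set $\mu_0=Z_0=0$. Almost surely the iterates are nonzero and there are no ties in (1).

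*(a) The component $\alpha$ has drift at least $\nu:=\rho/(2k)$.* By Proposition 1,
$$y\mu_{\hat u}\ge\mathbf 1_{\{\chi\ne0,\ \hat u\in S\}}-A-2\cdot\mathbf 1_{\{A\ge1\}}\ge\mathbf 1_{\{\chi\ne0,\ \hat u\in S\}}-3A.$$
Consider the responses with the term in $\chi$ removed. Their maximum is positive with probability at least $1/2$. Independently, its position lies in $S$ with probability $3/k$. If also $\chi\ne0$ and $\chi\alpha\ge0$, then this position is $\hat u$. Therefore, for every $w\ne0$,
$$\mathbb E[y\mu_{\hat u}]\ge\frac{3\rho}{4k}-\frac{6\sigma}{\sqrt k}\ge\nu.\tag{2}$$

*(b) The effect of the orthogonal component.* Let $\alpha>0$, $b=\beta/\alpha$ and $u^\circ=\arg\max_u\mu_u$. Put $c_0=\mathbb E[y\mu_{u^\circ}]$. By (2) at $w=p$, we have $c_0\ge\nu$.

For distinct $u,v\in\{0,\dots,k\}$, given $(\chi,S)$, the difference $\mu_v-\mu_u$ is Gaussian with standard deviation at least $4\sqrt2\,\sigma k^{-3/2}$. So its density is at most $k^{3/2}/(12\sigma)$. If $\hat u=u$ and $u^\circ=v$, then
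$$0\le\mu_v-\mu_u\le\sigma b\,(Z_u-Z_v).$$
Condition on $Z$, use $\mathbb E(Z_u-Z_v)_+^2\le1$, and sum over at most $2k^2$ pairs. This gives $\mathbb E|Z_{\hat u}-Z_{u^\circ}|\le k^{7/2}b/6$. Since $\mathbb E[yZ_{u^\circ}]=0$ and $\sigma k^{7/2}/6\le\nu/9$, we get
$$\sigma\,|\mathbb E[yZ_{\hat u}]|\le\nu b/9,\qquad|\mathbb E[y\mu_{\hat u}]-c_0|\le b^2.\tag{3}$$

*(c) Convergence of the filter.* Let $t_0=\lceil T^{1/3}\rceil$, and let $\tau$ be the first $t\ge t_0$ with $\alpha_t<\nu t/2$. The martingale part of $\alpha_t$ has increments of variance at most $P$. By (2) and Doob's inequality on the blocks $[2^jt_0,2^{j+1}t_0]$, we have $\Pr(\tau<\infty)\le P/t_0$.

Put $m_t=\mathbb E[\beta_t^2\mathbf 1_{\{\tau>t\}}]$. Trivially $m_{t_0}\le Pt_0^2$. One step gives $\beta_{t+1}^2\le\beta_t^2+2\sigma\beta_tyZ_{\hat u}+X^2$. So (3) yields
$$m_{t+1}\le\Big(1+\frac1{2t}\Big)m_t+P\qquad(t\ge t_0).$$
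By induction $m_t\le Pt_0t$, and hence $\mathbb E[b_t^2\mathbf 1_{\{\tau>t\}}]\le Pt_0/t$. Summing the second bound in (3) over time and adding the martingale part,
$$\mathbb E\big[|\alpha_T-c_0T|\mathbf 1_{\{\tau>T\}}\big]\le P\big(\sqrt T+t_0\log(2T)\big).$$
Therefore
$$\mathbb E\min\{1,\|w^{(T)}/(c_0T)-p\|\}\le P\big(\sqrt{t_0/T}+1/t_0\big)\le PT^{-1/3}.$$

*(d) Classification.* Let $\varepsilon=\max_i\|w_i^{(T)}/(c_0T)-a_ip\|$, and suppose $\varepsilon\le1$. The map $w\mapsto f(x;w)$ is positively homogeneous and $X$-Lipschitz. So
$$\Big|\frac{F(x)}{c_0T}-\frac h2(\max\mu_u+\min\mu_u)\Big|\le h\varepsilon X.$$
A mistake thus requires $X>\varepsilon^{-1/2}$, or $|\mu_u+\mu_v|\le2\sqrt\varepsilon$ for some $u,v\ge1$. Because $k$ is odd, $\mu_u+\mu_v$ is conditionally Gaussian with standard deviation at least $\sigma k^{-3/2}$. Hence the test error is at most $P\min\{1,\varepsilon\}^{1/2}$, which also holds trivially when $\varepsilon>1$. Part (c) and Jensen's inequality complete the proof. ∎

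We prove Theorem 3 before Theorem 2. Fix $\kappa=\delta^2/144$. The first two lemmas are standard.

**Lemma 1.** Let $g$ have order $s$.

1. For frames $V,V'$, we have $|\langle g_V,g_{V'}\rangle|\le\|V^\top V'\|^s$.
2. Let $\nu$ be a probability measure on frames with $\int|\langle g_V,g_{V'}\rangle|\,d\nu(V')\le\lambda$ for all $V$ in its support. Then the operator $\psi\mapsto\int\psi(V)g_V\,d\nu(V)$, from $L^2(\nu)$ to Gaussian $L^2$, has norm at most $\sqrt\lambda$.

*Proof.* Let $g_j$ be the normalized Hermite coefficient tensors of $g$, so that $\sum_j\|g_j\|_F^2\le1$. Mehler's formula gives $\langle g_V,g_{V'}\rangle=\sum_{j\ge s}\langle g_j,(V^\top V')^{\otimes j}g_j\rangle$, which proves (1). For (2), expand the squared norm and use $2|\psi(V)\psi(V')|\le\psi(V)^2+\psi(V')^2$. ∎

**Lemma 2.** Let $n\le N$, and let $\Pi$ be an orthogonal projection in $\mathbb R^n$ with $n-\operatorname{rank}\Pi-r\ge\delta N$. A uniformly random frame $Q\in\mathbb R^{n\times r}$ satisfies $\Pr(\|\Pi Q\|^2>1-\kappa)\le2e^{-\kappa N}$.

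*Proof.* An $a\times r$ standard Gaussian matrix, $a\ge r$, has all singular values in $[\sqrt a-\sqrt r-t,\ \sqrt a+\sqrt r+t]$, and each side fails with probability at most $e^{-t^2/2}$ [21].

Realize the span of $Q$ as that of an $n\times r$ Gaussian matrix $G$, and take $t=\delta\sqrt N/4$. We have $\sqrt{n-\operatorname{rank}\Pi}-\sqrt r\ge\delta\sqrt N/2$. So, except with probability $2e^{-\delta^2N/32}$, we have $\|G\|\le3\sqrt N$ and the least singular value of $(I-\Pi)G$ is at least $\delta\sqrt N/4$. Then $\|(I-\Pi)v\|\ge\delta/12$ for every unit vector $v$ in the span. ∎

Call $W\in\mathbb R^{M\times N}$ *unaligned* if $\|\Pi_WV\|^2\le1-\kappa/2$. Let $H_W$ be the group of orthogonal maps that fix every row of $W$. Put
$$\lambda=3e^{-\kappa^2s/4},\qquad J_q=\binom{Nr+q}{q}.$$
The next lemma is the key step.

**Lemma 3.** Assume the hypotheses of Theorem 3, and let $W$ be unaligned. Let $\Psi(z,V')\in[-1,1]$ be measurable, where $V'$ ranges over frames. Suppose that $\Psi(z,\cdot)$ is a polynomial of degree at most $q$ for each $z$, and that $\Psi(Rz,RV')=\Psi(z,V')$ for all $R\in H_W$. Then
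$$|\mathbb E_z[g_V(z)\Psi(z,V)]|\le\sqrt{J_q\lambda}.$$

*Proof.* Let $R$ be Haar distributed on $H_W$, and let $\nu$ be the law of $RV$.

We first bound the correlations along this orbit. Write $(I-\Pi_W)V=QB$, where $Q$ is a frame in $\ker W$ and $B=(I-V^\top\Pi_WV)^{1/2}$. Since $W$ is unaligned, $B^2\succeq(\kappa/2)I$. We have
$$V^\top RV=(I-B^2)+B(Q^\top RQ)B.$$
Here $RQ$ is a uniform frame in $\ker W$, and $\dim\ker W-2r\ge\delta N$. Lemma 2, applied with the projection $QQ^\top$, gives $\|Q^\top RQ\|\le1-\kappa/2$ except with probability $2e^{-\kappa N}$. In that case, for unit vectors $v,v'$,
$$|v^\top V^\top RVv'|\le\sqrt{(1-\|Bv\|^2)(1-\|Bv'\|^2)}+\Big(1-\frac\kappa2\Big)\|Bv\|\|Bv'\|\le1-\frac{\kappa^2}4,$$
where the last step uses the AM–GM inequality on both terms. Lemma 1(1) and $s\le N$ now give $\int|\langle g_V,g_{V'}\rangle|\,d\nu(V')\le\lambda$. By invariance, this holds with $V$ replaced by any point of the orbit. So Lemma 1(2) applies to $\nu$.

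Let $\psi_1,\dots,\psi_J$, with $J\le J_q$, be an orthonormal basis in $L^2(\nu)$ of the polynomials of degree at most $q$. On the orbit, write $\Psi(z,V')=\sum_jc_j(z)\psi_j(V')$. Since $|\Psi|\le1$, we have $\sum_j\|c_j\|^2\le1$.

The change of variables $z\mapsto Rz$ shows that $\mathbb E_z[g_{V'}(z)\Psi(z,V')]$ is constant on the orbit. It therefore equals its average over $\nu$, and
$$|\mathbb E_z[g_V(z)\Psi(z,V)]|=\Big|\sum_j\Big\langle c_j,\int\psi_j(V')g_{V'}\,d\nu(V')\Big\rangle\Big|\le\sqrt\lambda\sum_j\|c_j\|\le\sqrt{J_q\lambda}.\qquad∎$$

**Proof of Theorem 3.** Fix an integer $1\le\ell\le N$. For a frame $V'$ put
$$\phi(W,V')=\operatorname{tr}\big[(V'^\top\Pi_WV')^\ell\big].$$
This is a polynomial of degree $2\ell$ in $V'$, and
$$\|\Pi_WV'\|^{2\ell}\le\phi(W,V')\le r\|\Pi_WV'\|^{2\ell}.$$

*(a) The null process.* Let $\mathbb E^0$ refer to the same learner, fed Gaussian inputs with independent uniform labels. Define
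$$U_t(W,\omega;V')=\mathbb E^0\Big[\sum_{j=t}^T\phi(W_j,V')\ \Big|\ (W_t,\omega_t)=(W,\omega)\Big],$$
where the kernels define this expectation for every starting state. The null process does not involve $V'$. So $U_t$ is a polynomial of degree at most $2\ell$ in $V'$. On frames, $\phi\le U_t\le r(T+1)$. Definition 2 gives
$$U_t(WR^\top,\omega;RV')=U_t(W,\omega;V')\quad\text{for all orthogonal }R.\tag{4}$$

Under the null process, the law of $W_j$ is rotation invariant. So $\|\Pi_{W_j}V\|$ is distributed as if $V$ were an independent uniform frame. Lemma 2 gives
$$\mathbb E\,U_0(W_0,\omega_0;V)\le r(T+1)\big((1-\kappa)^\ell+2e^{-\kappa N}\big)\le3r(T+1)e^{-\kappa\ell}.\tag{5}$$

*(b) One step with a true label.* Fix the state $(W,\omega)$ at a time $t<T$, with $W$ unaligned. Let $h_\pm(z,V')$ be the mean of $U_{t+1}(\cdot\,;V')$ under $\mathsf K_t(W,\omega,z,\pm1)$. With the true label, the conditional mean of $U_{t+1}(\cdot\,;V)$ is
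$$\mathbb E_z\frac{h_+(z,V)+h_-(z,V)}2+\mathbb E_z\Big[g_V(z)\,\frac{h_+(z,V)-h_-(z,V)}2\Big].$$
The first term equals $U_t(W,\omega;V)-\phi(W,V)$.

If $R\in H_W$, then $WR^\top=W$. So (4) and Definition 2 give $h_\pm(Rz,RV')=h_\pm(z,V')$. Hence Lemma 3 applies to $\Psi=(h_+-h_-)/(r(T+1))$ with $q=2\ell$. Writing $U_t$ for $U_t(W_t,\omega_t;V)$, we obtain, whenever $W_t$ is unaligned,
$$\mathbb E[U_{t+1}\mid\text{past}]\le U_t+r(T+1)\sqrt{J_{2\ell}\lambda}.\tag{6}$$

*(c) Stopping.* Let $\tau$ be the first time at which $W_t$ is not unaligned. On $\{\tau\le T\}$ we have $U_\tau\ge(1-\kappa/2)^\ell\ge e^{-3\kappa\ell/5}$. Optional stopping with (5) and (6) gives
$$\Pr(\tau\le T)\le3r(T+1)e^{-2\kappa\ell/5}+r(T+1)^2e^{\kappa\ell}\sqrt{J_{2\ell}\lambda}.\tag{7}$$

*(d) Choice of $\ell$.* Put $\Lambda=\log(eNr/s)\ge1$ and $L=s/\Lambda$. Choose $c_1\in(0,1/2)$, depending only on $\delta$, with
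$$c_1\big(\kappa+2+\log(1/c_1)\big)\le\kappa^2/16,$$
and let $\ell=\lfloor c_1L\rfloor$. If $\ell=0$, the theorem is trivial for large $C$.

Otherwise use $\log J_q\le q\log(e(1+Nr/q))$. The right side increases in $q$, and $1\le Nr/L\le e^{2\Lambda-2}$. Hence
$$\log J_{2\ell}\le2c_1L\big(2\Lambda+\log(1/c_1)\big)\le2c_1s\big(2+\log(1/c_1)\big).$$
So $e^{\kappa\ell}\sqrt{J_{2\ell}\lambda}\le\sqrt3\,e^{-\kappa^2s/16}$, and (7) is at most $CrT^2e^{-cL}$.

*(e) Prediction.* If $\tau>T$, apply Lemma 3 with $q=0$ and $\Psi=\hat y(W_T,\omega_T,\cdot)$. The correlation of the prediction with the label is at most $\sqrt\lambda$. The expected error is therefore at least $(1-\sqrt\lambda-\Pr(\tau\le T))/2$. ∎

**Lemma 4.** Let $g:(\mathbb R^2)^n\to[-1,1]$ change sign, almost everywhere, when all $n$ planes are rotated by $\pi/k$. Then $g$ has order $k$.

*Proof.* The rotation acts unitarily on Gaussian $L^2$, and $g$ is an eigenvector with eigenvalue $-1$. Consider a monomial of degree less than $k$ in the complex coordinates and their conjugates. It is an eigenvector with eigenvalue $e^{i\pi j/k}$ for some $|j|<k$. This differs from $-1$, so the monomial is orthogonal to $g$. ∎

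**Proof of Theorem 2.** Let $V$ have the two orthonormal columns $\sqrt{2/k}\,(\cos\theta_u\,p)_u$ and $\sqrt{2/k}\,(\sin\theta_u\,p)_u$. Let $\mathcal B$ be the span of these columns and of all images whose patches are orthogonal to $p$. Then $\dim\mathcal B=N$, and
$$x=\sigma z+\chi\,(\mathbf 1_{\{u\in S\}}p)_u.$$
Here $z$ is standard Gaussian on $\mathcal B$, the second term lies in $\mathcal B^\perp$, and $\zeta=V^\top z$. By Lemma 4, $g(\zeta)=\operatorname{sgn}\cos k\varphi$ has order $k$.

Replace the label of every marked training image by $\chi$. By Proposition 1, this changes the run with probability at most $Te^{-k/4}$.

The modified run is an $M$-vector learner on $\mathcal B$, as follows. It keeps the restriction of $W$ to $\mathcal B$ as its matrix, and stores the rest of $W$ in $\omega$. On receiving $(z,g_V(z))$, it draws $\chi$ and $S$ itself and forms $x$. It uses the label $g_V(z)$ if $\chi=0$, and the label $\chi$ otherwise. It predicts on the image $\sigma z$. Definition 2 holds because an orthogonal map of $\mathcal B$ extends by the identity on $\mathcal B^\perp$.

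Theorem 3, with $r=2$ and $s=k$, now bounds the error on faint images. These have probability $1-\rho$, and $\log(2eN/k)=O(\log d)$. ∎

**Proof of Proposition 2.** Apply the real Fourier transform across the $k$ positions of a faint image, and divide by $\sigma$. The two coefficients at frequency one form a vector $z=(z_1,z_2)\sim N(0,I_{2d})$, independent of $p$. The remaining coefficients $\Xi$ are $k-2$ independent $N(0,I-pp^\top)$ vectors, independent of $z$. The label is $g_p(z)=g(\langle p,z_1\rangle,\langle p,z_2\rangle)$, with $g$ as in the previous proof.

Given $\Xi$, the pattern $p$ is uniform on the unit sphere of a subspace of dimension $n=d-k+2$. For $p,p'$ on this sphere, Lemma 1(1) gives $|\langle g_p,g_{p'}\rangle|\le|\langle p,p'\rangle|^k$. The average over $p'$ is at most
$$\mathbb E\langle p,p'\rangle^{k-1}=\prod_{i=0}^{(k-3)/2}\frac{2i+1}{n+2i}\le(k/d)^{(k-1)/2}.$$
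Apply the adjoint of the operator in Lemma 1(2) to each coordinate of $\Phi$, and use Jensen's inequality in $\Xi$. This gives $\mathbb E_p\|\mathbb E_x[y\Phi(x)]\|^2\le(k/d)^{(k-1)/2}$. Finally, the hinge loss is at least $1-B\|\mathbb E_x[y\Phi(x)]\|$. ∎

### Proofs for Section 4

**Proof of Proposition 3.** Put $\Delta=\epsilon\gamma/B$ and $q=\frac12(\Delta/5)^d$, and choose
$$T=\Big\lceil\frac1{\Delta^2q}\Big\rceil,\qquad h=\Big\lceil\max\Big\{\frac1{\epsilon q^2},\frac{2T}{\epsilon\gamma}\Big\}\Big\rceil,\qquad\eta=\frac\epsilon{hB^2}.$$

The sphere has a $\Delta/2$-net of at most $1/(2q)$ points, so each cap of radius $\Delta/2$ has measure at least $2q$. By Chebyshev's inequality and a union bound, with probability at least $1-\epsilon$ every cap of radius $\Delta$ contains at least $hq$ initial filters. Condition on such an initialization. Let $I_j$ index the filters within $\Delta$ of $p_j$, and set
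$$a^*=\frac1\gamma\sum_jc_j\frac{\mathbf 1_{I_j}}{|I_j|},\qquad\text{so that}\quad\|a^*\|^2\le\frac1{\gamma^2hq}.$$

One step moves $(a_i,w_i)$ by at most $\eta X\|(a_i,w_i)\|$. Let $E_t$ be the event that the first $t$ examples satisfy $\eta\sum X\le\Delta/2$. On $E_t$, each filter has moved by at most $e^{\Delta/2}-1\le\Delta$. Markov's inequality gives $\Pr(E_T^c)\le\epsilon$.

On $E_t$, the output weights $a^*$ with the current filters give $F^*/\gamma$ up to an error of $2\Delta X/\gamma$. Their expected hinge loss is therefore at most $3\epsilon$. The loss is convex in $a$, and its subgradient has squared norm at most $4hX^2$. If $L_t$ is the population hinge loss of iterate $t$, then on $E_t$
$$\mathbb E\big[\|a^{(t+1)}-a^*\|^2\mid\text{past}\big]\le\|a^{(t)}-a^*\|^2-2\eta(L_t-3\epsilon)+4\eta^2hB^2.$$
The events $E_t$ decrease, so summing gives
$$\frac1T\sum_{t<T}\mathbb E[L_t\mathbf 1_{E_t}]\le\frac{\|a^*\|^2}{2\eta T}+5\epsilon\le6\epsilon.$$
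The hinge loss bounds the error, and the two excluded events add at most $2\epsilon$. ∎

**Proof of Theorem 4.** (1) Here $\mathbb EX^2\le9k$. By Proposition 3, it suffices to show that $\Pr(|F^*|<\gamma)\le48k^4\gamma$.

The function $F^*$ is piecewise linear in the $2k$ coordinates $\langle p,x_u\rangle$ and $\langle p',x_u\rangle$. For almost every $x$, some patch $u$ is the strict positive maximizer for at least one $p_j$. The directions that it wins form an open arc of length at most $\pi$. So it wins $n$ cyclically consecutive filters, with $1\le n\le k$.

Since $k$ is even, $\varsigma=-e^{i\pi/k}$ is a primitive $2k$-th root of unity. The gradient of $F^*$ in the two coordinates of patch $u$ therefore has norm
$$\frac1{2k}\,\frac{|1-\varsigma^n|}{|1-\varsigma|}\ge\frac1{2k^2}.$$
So, almost everywhere, some partial derivative is at least $1/(4k^2)$ in absolute value.

Along a coordinate line each filter has at most one kink, so $F^*$ has at most $3k$ linear pieces. On each piece with such a slope, the set $\{|F^*|<\gamma\}$ has length at most $8k^2\gamma$. The Gaussian density is less than $1$. Summing over the pieces and the $2k$ coordinates proves the bound.

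(2) Rotating the plane of $p,p'$ by $\pi/k$ in every patch changes the sign of $F^*$. By Lemma 4 the label has order $k$. Apply Theorem 3 with $N=9k$, $r=2k$, $s=k$ and $\delta=1/18$. ∎

**Proof of Theorem 5.** We use the following case of the main theorem of [22], in the same model of computation with real samples. Let $v$ be a uniform unit vector in $\mathbb R^n$. Consider samples
$$\big(z,\ 2\sqrt n\langle v,z\rangle+\xi\bmod1\big),\qquad z\sim N\big(0,\tfrac1{2\pi}I_n\big),\quad\xi\sim N\big(0,\tfrac1{2\pi n}\big).$$
Suppose a polynomial-time algorithm distinguishes these from samples whose second entry is independent and uniform on $[0,1)$. Then GapSVP can be approximated within polynomial factors in quantum polynomial time.

*The distribution.* Draw $z$ and $\xi$ as above, and a uniform bit $b$. Put
$$c=(2\sqrt n\,z_1+\xi+b/2)\bmod1,\qquad\bar z=(z,c,1),\qquad\tau=2(2\sqrt n\,z_1-c).$$
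Index the patches by $j=-n,\dots,n$. Let the first coordinate of patch $j$ be
$$\mu_j=\varepsilon_0(-1)^j(4n^2+2j\tau-j^2).$$
Then $\mu=L\bar z$ for a matrix $L$, and we choose $\varepsilon_0=1/\mathrm{poly}(n)$ so that $\|L\|\le1$. Fill the second coordinates with $(I-L^\top L)^{1/2}\bar z$, padded with zeros. The map $\bar z\mapsto x$ is a linear isometry. Let $p=(1,0)$ and define $y$ as in the theorem.

With probability $1-e^{-\Omega(n)}$, we have $|\xi|<1/8$ and $|\tau|\le n-1$. Then $\tau$ is within $1/4$ of an integer of parity $b$, and
$$(-1)^j\mu_j=\varepsilon_0\big(4n^2+\tau^2-(\tau-j)^2\big)>0\quad\text{for all }j.$$
Hence $(-1)^b(f(x;p)-f(x;-p))\ge\varepsilon_0/2$. Since $\mathbb EX^2\le n+2$, Proposition 3 proves (1).

*The reduction.* Given a sample $(z,c')$, draw a bit $b$ and put $c=(c'+b/2)\bmod1$. Give the learner the input $(z,c,1)$, padded with zeros, with label $(-1)^b$.

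In the first case, these examples are the image of samples from our distribution under one orthogonal map, which depends only on $v$. Their labels differ only with probability $e^{-\Omega(n)}$ each. A rotation-invariant learner therefore keeps its inverse-polynomial advantage. In the second case, the labels are independent of the inputs. Estimating the test error over polynomially many independent runs distinguishes the two cases, which proves (2). ∎
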